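# THE GAUSS-NEWTON LIMIT AS A MINIMIZER ON EXPLICIT BALLS FOR A CERTAIN CLASS OF SYSTEMS OF EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gauss-Newton method for constant rank systems under Häussler's condition with constant $\kappa<1$, a majorant condition, a center majorant condition and the usual Kantorovich-type criterion. The semilocal theorem of Argyros and George concludes that the limit is stationary. We prove that it minimizes the residual over every ball that contains it and passes one of two explicit tests. On such a ball, quadratic growth and a Polyak-Łojasiewicz inequality hold with the optimal constant $1-\kappa$. For Lipschitz constant $L$ and center-Lipschitz constant $L_0$, the first test accepts radii below $1/(L+L_0)$ about the starting point, for every $\kappa$. The second accepts certain larger radii and is asymptotically exact as $\kappa\to0$. For $\kappa>0$ we also obtain Q-linear convergence with the optimal asymptotic factor $\kappa$.

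**MSC 2020.** 65H10, 65K10, 49M15, 90C26.

**Keywords.** Gauss-Newton method, semilocal convergence, majorant condition, least squares problem, global minimizer.

## 1. INTRODUCTION

Let $F:D\to\mathbb R^m$ be continuously differentiable on an open set $D\subseteq\mathbb R^n$, with Euclidean norms on both spaces. A standard way to attack the problem

$$\min_{x\in D}\|F(x)\|^2\tag{1.1}$$

is the Gauss-Newton method

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,\dots,\tag{1.2}$$

where $\dagger$ denotes the Moore-Penrose inverse. Häussler [12] gave a Kantorovich-type analysis of (1.2) for systems that satisfy, with some $\kappa\in[0,1)$,

$$\|F'(y)^\dagger(I-F'(x)F'(x)^\dagger)F(x)\|\le\kappa\|x-y\|,\qquad x,y\in D.\tag{1.3}$$

His criterion was refined in [13, 15, 4]. Gonçalves and Oliveira [11] formulated the theory with a majorant function, and Argyros and George [3, Theorem 3.9] added a center majorant function. These theorems produce a limit $x^*$ with $F'(x^*)^\dagger F(x^*)=0$. They do not say over which region $x^*$ minimizes the residual, and [3, 11] state an order of convergence only for $\kappa=0$.

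The closest results on minimality and uniqueness that we know of need other assumptions. For twice differentiable $F$ with injective derivative, a $\kappa$-condition makes a stationary point a strict local minimizer [6, 9]. Uniqueness balls for injective derivatives and small residuals are given in [10, 1]. Chavent [7] obtains unimodality from bounds on the curvature and size of the images of segments. For surjective derivatives, Polyak [16] proved that the image of a ball of radius less than $1/(2L)$ is convex, where $L$ is normalized as in Section 4. A center-Lipschitz version is in [2]. Local rates near nonisolated solutions are studied in [8, 22].

We keep the hypotheses $(h_1)$–$(h_6)$ of [3] and strengthen the conclusion. The rank is arbitrary, and we assume neither second derivatives nor a bound on the residual. Call a ball *admissible* if it passes one of the two tests in Definition 3.4. On every admissible ball that contains $x^*$ we prove

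$$(1-\kappa)\|F(x)-F(x^*)\|^2\le\|F(x)\|^2-\|F(x^*)\|^2\le\frac{\|F'(x)F'(x)^\dagger F(x)\|^2}{1-\kappa}.\tag{1.4}$$

Thus $x^*$ solves (1.1) on that ball, every stationary point there has the same residual vector, and the optimality gap has a computable bound. In the Lipschitz case with $L_0\le 2L/3$, these conclusions always hold on the ball in which [3] locates the iterates. Some restriction is necessary: when $L_0=L$, the limit can fail to be a minimizer on that ball.

We do not weaken the convergence criterion $(h_6)$. However, (1.4) is proved for any stationary point without using $(h_6)$, so it can be combined with other convergence criteria.

Section 2 collects auxiliary results. Section 3 contains the analysis and the main result, Theorem 3.9. Section 4 treats the Lipschitz case and shows how far the results are sharp.

## 2. BACKGROUND

We write $U(x,\rho)$ and $\overline U(x,\rho)$ for open and closed balls. We set $G=\frac12\|F\|^2$ and

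$$P=F'F'^\dagger,\qquad \Pi=F'^\dagger F',\qquad d=F'^\dagger F,\qquad r=(I-P)F.$$

Thus $P(x)$ and $\Pi(x)$ are the orthogonal projections onto $\operatorname{Im}F'(x)$ and $\operatorname{Im}F'(x)^T$. A point $x$ is *stationary* if $\nabla G(x)=0$. This is equivalent to $d(x)=0$, and to $F(x)=r(x)$.

**Lemma 2.1.** [5, 21] *Let $M_1\ne0$ and $M_2$ be matrices with $\operatorname{rank}M_2\le\operatorname{rank}M_1$ and $\|M_1^\dagger\|\|M_1-M_2\|<1$. Then the ranks are equal, and*

$$\|M_2^\dagger\|\le\frac{\|M_1^\dagger\|}{1-\|M_1^\dagger\|\|M_1-M_2\|},\qquad \|M_1^\dagger-M_2^\dagger\|\le3\|M_1^\dagger\|\|M_2^\dagger\|\|M_1-M_2\|.$$

The next two lemmas adapt known arguments. The first is of mountain pass type; compare [17, 20]. The second is Łojasiewicz's estimate of the length of a trajectory, as used in [14].

**Lemma 2.2.** *Let $G$ have a Lipschitz gradient on a closed ball $B$, and let*

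$$S=\{y\in B:\langle\nabla G(y),x-y\rangle\ge0\text{ for all }x\in B\}.$$

*If every point of $S$ is a local minimizer of $G|_B$, then $S$ is connected and is the set of global minimizers of $G|_B$.*

*Proof.* Let $N>0$ be a Lipschitz constant of $\nabla G$, and let $Tx$ be the projection of $x-\nabla G(x)/N$ onto $B$. The map $T$ is continuous, its fixed point set is $S$, and

$$G(x+s(Tx-x))\le G(x)-\tfrac12sN\|Tx-x\|^2,\qquad 0\le s\le1.$$

Put $B_c=\{x\in B:G(x)\le c\}$. For a connected set $C\subseteq B_c$, the set $Z=\{x\in C\cap S:G(x)=c\}$ is closed in $C$. It is also open in $C$: near a point of $Z$ we have $G\ge c$, so nearby points of $C$ are local minimizers with value $c$. Hence $Z=\emptyset$ or $Z=C$.

Given $p_1,p_2\in B$, let $c$ be the infimum of the levels $c'$ for which both points lie in one component of $B_{c'}$. The intersection $C$ of these nested components is a compact connected subset of $B_c$ containing both points. If $c>\max_iG(p_i)$, then $Z=\emptyset$. Hence $G<c$ on the compact connected set $T(C)\cup[p_1,Tp_1]\cup[p_2,Tp_2]$, contrary to the choice of $c$. So all sublevel sets are connected.

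For $y\in S$, take $c=G(y)$ and $C=B_c$. Then $Z=C$, so $y$ is a global minimizer. Conversely, every global minimizer lies in $S$. □

**Lemma 2.3.** *On an open subset of $D$, let $X$ be a continuous vector field, $\Phi$ a $C^1$ function and $W\ge0$ a locally Lipschitz function. Suppose that, for some $c>0$,*

$$\langle\nabla\Phi,X\rangle=-W,\qquad\|F'X\|^2\le W,\qquad\langle\nabla W,X\rangle\le-2cW\ \text{ a.e.}$$

*Let a solution of $\xi'=X(\xi)$, $\xi(0)=x$, stay in a compact subset for all positive times, and let $\bar x$ be a cluster point of $\xi(s)$ as $s\to\infty$. Then $W(\bar x)=0$ and*

$$c\|F(x)-F(\bar x)\|^2\le2(\Phi(x)-\Phi(\bar x))\le W(x)/c.$$

*Proof.* Since $X$ is continuous, the mollifications $W_\delta$ satisfy $\langle\nabla W_\delta,X\rangle\le-2cW_\delta+o(1)$ uniformly on compact sets. Integrating and letting $\delta\to0$ gives $W(\xi(s'))\le e^{-2c(s'-s)}W(\xi(s))$ for $s'\ge s$. Therefore $W(\bar x)=0$ and

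$$E(s):=\Phi(\xi(s))-\Phi(\bar x)=\int_s^\infty W(\xi(s'))\,ds'\le\frac{W(\xi(s))}{2c}.$$

While $E>0$, we have $-(\sqrt{2E/c})'=W/\sqrt{2cE}\ge\sqrt W\ge\|(F\circ\xi)'\|$. Once $E=0$, the function $F\circ\xi$ is constant. Integration completes the proof. □

## 3. SEMI-LOCAL CONVERGENCE ANALYSIS

Let $x_0\in D$ and $\beta=\|F'(x_0)^\dagger F(x_0)\|>0$. We use the following hypotheses from [3].

$(h_1)$ Condition (1.3) holds with $\kappa\in[0,1)$.

$(h_2)$ $\operatorname{rank}F'(x)\le\operatorname{rank}F'(x_0)$ for all $x\in D$.

$(h_3)$ $U(x_0,R)\subseteq D$, and there are $C^1$ functions $f_0,f:[0,R)\to\mathbb R$ such that

$$\begin{aligned}\|F'(x_0)^\dagger\|\|F'(x)-F'(x_0)\|&\le f_0'(\|x-x_0\|)-f_0'(0),\\ \|F'(x_0)^\dagger\|\|F'(y)-F'(x)\|&\le f'(\|y-x\|+\|x-x_0\|)-f'(\|x-x_0\|)\end{aligned}$$

whenever $\|y-x\|+\|x-x_0\|<R$.

$(h_4)$ $f_0(0)=f(0)=0$, $f_0'(0)=f'(0)=-1$ and $f_0'\le f'$.

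$(h_5)$ $f_0'$ and $f'$ are convex and strictly increasing.

$(h_6)$ $\beta<R$ and, for some $\lambda\ge\max\{0,-\kappa f'(\beta)\}$, the function $h_{\beta,\lambda}(t)=\beta+\lambda t+f(t)$ has a zero in $(0,R)$. Its smallest zero is denoted by $t^*$.

**Remark 3.1.** A seventh hypothesis appears in [3]. As printed, it is incompatible with $(h_6)$. Its case $s=0$, $t=u<t^*$ reads $\beta-(1-\lambda)t\ge0$, which fails for $t$ near $t^*$ by strict convexity. We omit it. □

Hypotheses $(h_1)$–$(h_5)$ are in force throughout this section. Multiplying $F$ by a positive constant affects neither the hypotheses nor the conclusions, so we assume $\|F'(x_0)^\dagger\|=1$. For $0<t<R$ put

$$a=a(t)=1+f_0'(t),\qquad b=b(t)=t\,D^-f'(t),$$

where $D^-$ is the left derivative. Convexity gives $0<a\le b$ and, on $\overline U(x_0,t)$,

$$\|F'(x)-F'(x_0)\|\le\frac at\|x-x_0\|,\qquad\|F'(y)-F'(x)\|\le\frac bt\|y-x\|.\tag{3.1}$$

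For the second estimate, apply $(h_3)$ to a fine subdivision of a segment in the open ball, and extend by continuity. If $a<1$, Lemma 2.1 gives, on the same ball,

$$\operatorname{rank}F'(x)=\operatorname{rank}F'(x_0),\qquad\|F'(x)^\dagger\|\le\frac1{1-a}.\tag{3.2}$$

In particular, $F'$, $F'^\dagger$, $P$, $\Pi$, $d$ and $r$ are locally Lipschitz on the open ball

$$\Omega=\{x\in U(x_0,R):f_0'(\|x-x_0\|)<0\}.$$

We begin with convergence, which follows from the usual majorant argument [11, 3]. Let $e_f(s,u)=f(u)-f(s)-f'(s)(u-s)$. Define $\tau_0=0$, $\delta_0=\beta$ and

$$\tau_{k+1}=\tau_k+\delta_k,\qquad\delta_{k+1}=\kappa\delta_k-\frac{e_f(\tau_k,\tau_{k+1})}{f_0'(\tau_{k+1})}.$$

The majorizing sequences of [11] and [3] start at $t_0=s_0=0$ and are given by

$$t_{k+1}=t_k-\frac{h_{\beta,\lambda}(t_k)}{f'(t_k)},\qquad s_{k+1}=s_k-\frac{h_{\beta,\lambda}(s_k)}{f_0'(s_k)}.$$

**Proposition 3.2.** *Assume $(h_6)$. Then $\{\tau_k\}$ increases strictly to a limit $\tau^*\le t^*$, and $\delta_k\le t_{k+1}-t_k$. If $\lambda\ge-\kappa f_0'(\beta)$, then also $\delta_k\le s_{k+1}-s_k$. The iterates remain in $U(x_0,t^*)$ and converge to a stationary point $x^*$. With $\ell_k=\|x_{k+1}-x_k\|$,*

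$$\ell_k\le\delta_k,\qquad\|x^*-x_k\|\le\tau^*-\tau_k,\qquad\ell_{k+1}\le\kappa\ell_k+\frac{\delta_{k+1}-\kappa\delta_k}{\delta_k^2}\,\ell_k^2.\tag{3.3}$$

*Proof.* Let $(\bar f,u_k)$ be $(f,t_k)$ or $(f_0,s_k)$, with $\lambda\ge-\kappa\bar f'(\beta)$, and put $\Delta_k=u_{k+1}-u_k$. On $[0,t^*)$ we have $\bar f'\le h_{\beta,\lambda}'<0$. Strict convexity then gives $u_k<u_{k+1}<t^*$, and $u_1=\beta$. Moreover,

$$h_{\beta,\lambda}(u_{k+1})=e_f(u_k,u_{k+1})+\big(\lambda+f'(u_k)-\bar f'(u_k)\big)\Delta_k\ge e_f(u_k,u_{k+1})+\lambda\Delta_k.$$

Dividing by $|\bar f'(u_{k+1})|\le\min\{|\bar f'(\beta)|,|f_0'(u_{k+1})|\}$, we get

$$\Delta_{k+1}\ge\kappa\Delta_k+\frac{e_f(u_k,u_{k+1})}{|f_0'(u_{k+1})|}.$$

The quantity $e_f(s,s+\delta)=\int_0^\delta(f'(s+\xi)-f'(s))\,d\xi$ is nondecreasing in $s$ and $\delta$. Induction gives $\tau_k\le u_k$ and $0<\delta_k\le\Delta_k$.

Suppose that $\|x_k-x_0\|\le\tau_k$ and $\ell_k\le\delta_k$, as is true for $k=0$. Then $\|x_{k+1}-x_0\|\le\tau_{k+1}$. Write $F(x_{k+1})=r(x_k)+E_k$, where $E_k$ is the linearization error. By $(h_3)$ and the convexity of $f'$,

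$$\|E_k\|\le e_f(\tau_k,\tau_k+\ell_k)\le(\ell_k/\delta_k)^2e_f(\tau_k,\tau_{k+1}).$$

Now $(h_1)$ and (3.2) give the third estimate in (3.3), and hence $\ell_{k+1}\le\delta_{k+1}$. Convergence and (3.3) follow. Finally, $\nabla G(x_k)=-F'(x_k)^TF'(x_k)(x_{k+1}-x_k)\to0$. □

**Proposition 3.3.** *Assume $(h_6)$ and $f_0'(t^*)<0$. The latter always holds if $\kappa>0$. Then there is a constant $C$ such that, for all $k$,*

$$\|x_{k+1}-x^*\|\le\kappa\|x_k-x^*\|+C\|x_k-x^*\|^2.\tag{3.4}$$

*If $F(x^*)=0$, the first term on the right can be omitted.*

*Proof.* If $\kappa>0$, then $\lambda>0$ because $f'(\beta)<0$. Hence $f_0'(t^*)\le h_{\beta,\lambda}'(t^*)-\lambda<0$.

Now $\overline U(x_0,t^*)\subset\Omega$. Below, $C$ denotes various constants independent of $k$. By (3.1), $\|E_k\|\le C\ell_k^2$, so $\ell_{k+1}\le(\kappa+C\ell_k)\ell_k$. Since $\ell_k\to0$,

$$\sum_{j\ge k}\ell_j\le C\ell_k=C\|d(x_k)-d(x^*)\|\le C\|x_k-x^*\|.$$

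Write $\Pi_k=\Pi(x_k)$ and $J_k=F'(x_k)$. As $d(x_j)=\Pi_jd(x_j)$,

$$(I-\Pi_k)(x_k-x^*)=\sum_{j\ge k}(I-\Pi_k)(\Pi_j-\Pi_k)d(x_j).$$

The norm of this vector is at most $C(\sum_{j\ge k}\ell_j)^2$. Consequently, the first two terms on the right of

$$x_{k+1}-x^*=(I-\Pi_k)(x_k-x^*)+J_k^\dagger\big[F(x^*)-F(x_k)-J_k(x^*-x_k)\big]-J_k^\dagger F(x^*)$$

have norm at most $C\|x_k-x^*\|^2$. Since $F(x^*)=r(x^*)$, hypothesis $(h_1)$ bounds the last term by $\kappa\|x_k-x^*\|$. □

We turn to minimality. When $a=a(t)<1$, define

$$\Gamma(g)=\frac{(2a+b)g+b(1-a^2)/g-a(b-a)}{2(a+b)},\qquad g>0,$$

$$\mu(t)=t\min_{g>0}\Gamma(g)=t\,\frac{2\sqrt{b(2a+b)(1-a^2)}-a(b-a)}{2(a+b)}.\tag{3.5}$$

Note that $\Gamma(1-a)=1-a/2$.

**Definition 3.4.** A closed ball $B$ of radius $\rho>0$ is *admissible* if one of the following holds for some $t\in(0,R)$:

$(c_1)$ $B\subseteq\overline U(x_0,t)$ and $\rho\,D^-f'(t)<-f_0'(t)$;

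$(c_2)$ $B=\overline U(x_0,t)$, $a(t)<1$ and $\beta+\kappa t<\mu(t)$.

Admissible balls lie in $\Omega$. For $B=\overline U(x_0,t)$, condition $(c_1)$ reads $a+b<1$. It involves neither $\beta$ nor $\kappa$.

The next lemma turns (1.3), which is measured in $\mathbb R^n$, into a bound measured in $\mathbb R^m$, without losing a condition number. For injective derivatives, the matrix $K$ in the proof is the classical curvature matrix; see [18].

**Lemma 3.5.** (i) *If $F'$ is differentiable at $z\in\Omega$, then*

$$|\langle r(z),F''(z)[v,w]\rangle|\le\kappa\|F'(z)v\|\,\|F'(z)w\|,\qquad v,w\in\mathbb R^n.$$

(ii) *Let $y\in\Omega$ and $\kappa'>\kappa$. For all $x$ near $y$,*

$$|\langle r(y),F(x)-F(y)\rangle|\le\tfrac12\kappa'\|F(x)-F(y)\|^2.$$

*Proof.* (i) Put $J=F'(z)$ and $J_s=F'(z+sv)$. Let $H$ be the symmetric matrix of the form $\langle r(z),F''(z)[\cdot,\cdot]\rangle$. Since $J^Tr(z)=0$, we have $J_s^Tr(z)/s\to Hv$ as $s\to0$. The projection $\Pi(z+sv)$ fixes $J_s^Tr(z)$. Hence $\Pi(z)H=H$ and, by symmetry, $H=\Pi(z)H\Pi(z)$.

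By $(h_1)$,

$$\|J_s^\dagger(J_s^\dagger)^TJ_s^Tr(z)\|=\|J_s^\dagger r(z)\|\le\kappa|s|\|v\|.$$

Dividing by $|s|$ and letting $s\to0$ gives $\|J^\dagger(J^\dagger)^TH\|\le\kappa$. The symmetric matrix $K=(J^\dagger)^THJ^\dagger$ has the same nonzero eigenvalues as $J^\dagger(J^\dagger)^TH$, so $\|K\|\le\kappa$. Since $H=J^TKJ$, (i) follows.

(ii) By Rademacher's theorem, (i) holds almost everywhere. The derivative $F''$ is essentially bounded near $y$, and $r$ and $F'$ are continuous. So, for each $\varepsilon>0$ and almost every $z$ near $y$,

$$|\langle r(y),F''(z)[v,v]\rangle|\le\kappa\|F'(y)v\|^2+\varepsilon\|v\|^2,\qquad v\in\mathbb R^n.$$

Apply Taylor's formula to mollifications of $\langle r(y),F(\cdot)\rangle$ and pass to the limit. Since $F'(y)^Tr(y)=0$, this gives

$$|\langle r(y),F(y+v)-F(y)\rangle|\le\tfrac12\kappa\|F'(y)v\|^2+o(\|v\|^2).$$

By the constant rank theorem, each $x$ near $y$ satisfies $F(x)=F(y+v)$ for some $v\perp\operatorname{Ker}F'(y)$, with $v\to0$ as $x\to y$. For such $v$ we have $\|v\|\le\|F'(y)^\dagger\|\|F'(y)v\|$ and $\|F(y+v)-F(y)\|=(1+o(1))\|F'(y)v\|$. This proves (ii). □

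The next lemma controls the boundary of the ball under $(c_2)$. For $a=b$, inequality (3.7) in its proof is the interpolation inequality for functions with Lipschitz gradient; see [19].

**Lemma 3.6.** *Assume $(c_2)$. If $\|y-x_0\|=t$ and $y-x_0\in\operatorname{Im}F'(y)^T$, then $\langle y-x_0,d(y)\rangle>0$.*

*Proof.* Take $x_0=0$, and put $A=F'(0)$, $J=F'(y)$ and $e=y/t$. For $w\in\operatorname{Im}A$ we have $\|A^Tw\|\ge\|w\|$, and so $\|J^Tw\|\ge(1-a)\|w\|$. As the ranks agree, $J^T$ maps $\operatorname{Im}A$ onto $\operatorname{Im}J^T$. We can therefore choose $w\in\operatorname{Im}A$ and $g>0$ such that

$$J^Tw=-ge,\qquad u:=-A^Tw\ \text{ is a unit vector}.$$

Then $\|w\|\le1$. The gradient of $\varphi=\langle w,F\rangle$ satisfies the bounds (3.1), with $\nabla\varphi(0)=-u$ and $\nabla\varphi(y)=-ge$. In particular, $\|u-ge\|\le a$. For $\|z\|\le t$,

$$\varphi(y)-g\langle e,z-y\rangle-\frac b{2t}\|z-y\|^2\le\varphi(z)\le\varphi(0)-\langle u,z\rangle+\frac a{2t}\|z\|^2.\tag{3.6}$$

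We claim that $\varphi(0)-\varphi(y)\ge\mu(t)$.

If $g\ge b$, take $z=tu$. Then $-\langle e,z-y\rangle=\|z-y\|^2/(2t)$, and (3.6) gives

$$\varphi(0)-\varphi(y)\ge t(1-a/2)=t\,\Gamma(1-a)\ge\mu(t).$$

If $g<b$, take $z=t(u+(b-g)e)/(a+b)$, which has norm at most $t$. Then (3.6) gives

$$\frac{\varphi(0)-\varphi(y)}t\ge g-\frac b2+\frac{\|u+(b-g)e\|^2}{2(a+b)}.\tag{3.7}$$

From $\|u-ge\|\le a$ we get $2\langle u,e\rangle\ge g+(1-a^2)/g$. Hence

$$\|u+(b-g)e\|^2\ge a^2+b^2-bg+b(1-a^2)/g,$$

and the right side of (3.7) is at least $\Gamma(g)$. The claim follows.

Since $w\in\operatorname{Im}A$, we have $\langle w,p\rangle=-\langle u,A^\dagger p\rangle$ for every $p\in\mathbb R^m$. Thus $\varphi(0)\le\beta$ and, by $(h_1)$, $|\langle w,r(y)\rangle|\le\kappa t$. Using $F(y)=Jd(y)+r(y)$, we conclude that

$$g\langle e,d(y)\rangle=\langle w,r(y)\rangle-\varphi(y)\ge\mu(t)-\beta-\kappa t>0.\qquad\square$$

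The next two propositions do not use $(h_6)$.

**Proposition 3.7.** *Let $x^*$ be any stationary point in an admissible ball $B$. Then the following sets coincide and are connected: the minimizers of $\|F\|$ on $B$, the stationary points in $B$, the set $S$ of Lemma 2.2, and $\{x\in B:F(x)=F(x^*)\}$.*

*Proof.* Move the center of $B$ to the origin, and put $L=D^-f'(t)$ and $\sigma=-f_0'(t)$. Let $y\in S$ and $q=P(y)F(y)$. Then

$$F'(y)^Tq=\nabla G(y)=-\nu y,$$

where $\nu\ge0$, and $\nu=0$ unless $\|y\|=\rho$. If $\nu=0$, then $q=0$.

Under $(c_2)$ we must have $\nu=0$. Otherwise $y\in\operatorname{Im}F'(y)^T$ and $-\nu\langle y,d(y)\rangle=\|q\|^2\ge0$, contrary to Lemma 3.6.

Under $(c_1)$, if $\nu>0$, then $\sigma\|q\|\le\nu\rho$ by (3.2), so $L\|q\|<\nu$. In this case we also have $-\langle y,x-y\rangle\ge\frac12\|x-y\|^2$ for $x\in B$.

Fix $\kappa'\in(\kappa,1)$. In all cases, (3.1) and Lemma 3.5(ii) give, for $x\in B$ near $y$,

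$$\begin{aligned}G(x)-G(y)&=\langle q+r(y),F(x)-F(y)\rangle+\tfrac12\|F(x)-F(y)\|^2\\&\ge\tfrac12(\nu-L\|q\|)\|x-y\|^2+\tfrac12(1-\kappa')\|F(x)-F(y)\|^2\ge0.\end{aligned}\tag{3.8}$$

By Lemma 2.2, $S$ is connected and is the set of minimizers. It contains every stationary point of $B$, and in particular $x^*$. By (3.8), $F$ is locally constant on $S$, so it equals $F(x^*)$ there. Conversely, a point of $B$ with this value is a minimizer.

Finally, if $\nu>0$ at some $y\in S$, then (3.8) shows that $y$ is isolated in $S$. Hence $S=\{y\}$ and $y=x^*$, which is impossible because $\nabla G(x^*)=0$. So every point of $S$ is stationary. □

**Proposition 3.8.** *In the setting of Proposition 3.7, inequality (1.4) holds for all $x\in B$.*

*Proof.* Keep the preceding notation and write $J=F'(x)$. We apply Lemma 2.3 with $c=1-\kappa$.

*Case $(c_2)$.* On $\Omega$ let

$$X(x)=-d(x)-N(I-\Pi(x))x,\qquad\Phi=G,\qquad W=\|PF\|^2.$$

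By Lemma 3.6, $(I-\Pi(y))y\ne0$ on the compact set $\{y\in\partial B:\langle y,d(y)\rangle\le0\}$. So, for a large constant $N$, we have $\langle y,X(y)\rangle<0$ on $\partial B$. Trajectories starting in $B$ therefore stay in $B$.

Since $JX=-Jd=-PF$, we have $\langle\nabla G,X\rangle=-W$ and $\|JX\|^2=W$. Differentiate $W=\|F\|^2-\|r\|^2$, using $r=F-Jd$ and $J^Tr=0$. By Lemma 3.5(i), almost everywhere,

$$\tfrac12\langle\nabla W,X\rangle=\langle F,JX\rangle+\langle r,F''[X,d]\rangle\le-(1-\kappa)W.$$

The point $\bar x$ of Lemma 2.3 is stationary, so $F(\bar x)=F(x^*)$ by Proposition 3.7. This gives (1.4).

*Case $(c_1)$.* Here we use a barrier. For $\|x\|<\rho$ and $0<\varepsilon\le1$, put $\omega=(\rho^2-\|x\|^2)^{-1}$ and

$$\Phi=G+\tfrac12\varepsilon^2\log\omega,\qquad M=J^TJ+\varepsilon^3I,\qquad v=M^{-1}\nabla\Phi,$$

$$X=-v,\qquad W=\langle\nabla\Phi,v\rangle=\|Jv\|^2+\varepsilon^3\|v\|^2.$$

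The first two conditions of Lemma 2.3 hold. We have $\nabla\Phi=J^TF+\varepsilon^2\omega x$, and the Hessian of $\frac12\log\omega$ is at least $\omega I$. Hence, almost everywhere,

$$\begin{aligned}\tfrac12\langle\nabla W,v\rangle&=\Phi''[v,v]-\langle Jv,F''[v,v]\rangle\\&\ge\|Jv\|^2+\langle r+w,F''[v,v]\rangle+\varepsilon^2\omega\|v\|^2,\end{aligned}$$

where $w=PF-Jv\in\operatorname{Im}J$. This vector satisfies

$$J^Tw=\varepsilon^3v-\varepsilon^2\omega x=\Pi(\varepsilon^3v-\varepsilon^2\omega x).$$

Let $C$ denote constants independent of $x$ and $\varepsilon$. Since $\omega\ge\rho^{-2}$, we have $\|\Pi v\|\le\sigma^{-2}\|\nabla\Phi\|\le C\omega$. Therefore $\sigma\|w\|\le\varepsilon^2\omega(\rho+C\varepsilon)$. Lemma 3.5(i), (3.1) and $L\rho<\sigma$ now give, for all sufficiently small $\varepsilon$,

$$\tfrac12\langle\nabla W,v\rangle\ge(1-\kappa)\|Jv\|^2+\varepsilon^2\omega\Big(1-\frac{L\rho}\sigma-C\varepsilon\Big)\|v\|^2\ge(1-\kappa)W.$$

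The sublevel sets of $\Phi$ are compact subsets of the open ball, so Lemma 2.3 applies. For fixed $x$ it yields a point $\bar x_\varepsilon$ with $\nabla\Phi(\bar x_\varepsilon)=0$ and

$$(1-\kappa)\|F(x)-F(\bar x_\varepsilon)\|^2\le2(\Phi(x)-\Phi(\bar x_\varepsilon))\le\frac{W(x)}{1-\kappa}.\tag{3.9}$$

Put $\nu_\varepsilon=\varepsilon^2\omega(\bar x_\varepsilon)$, so that $\nabla G(\bar x_\varepsilon)=-\nu_\varepsilon\bar x_\varepsilon$. The numbers $\nu_\varepsilon$ are bounded: use their definition when $\|\bar x_\varepsilon\|\le\rho/2$, and the last equation otherwise. Hence $\varepsilon^2\log\omega(\bar x_\varepsilon)\to0$.

Along a sequence $\varepsilon\to0$ we have $\bar x_\varepsilon\to\bar x$ and $\nu_\varepsilon\to\nu\ge0$, with $\nabla G(\bar x)=-\nu\bar x$ and $\nu(\rho^2-\|\bar x\|^2)=0$. Thus $\bar x\in S$, and $F(\bar x)=F(x^*)$. Also,

$$\sqrt{W(x)}=\|M^{-1/2}\nabla\Phi(x)\|\le\|P(x)F(x)\|+\varepsilon^{1/2}\omega(x)\rho.$$

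Passing to the limit in (3.9) proves (1.4) in the interior of $B$. Continuity extends it to $B$. □

We can now state the main result.

**Theorem 3.9.** *Suppose that $(h_1)$–$(h_6)$ hold.*

(i) *The iterates (1.2) remain in $U(x_0,t^*)$, converge to a stationary point $x^*\in\overline U(x_0,t^*)$, and satisfy (3.3).*

(ii) *Let $B$ be an admissible ball containing $x^*$. Then $x^*$ minimizes $\|F\|$ over $B$, and (1.4) holds on $B$. The stationary points in $B$ form the connected set $\{x\in B:F(x)=F(x^*)\}$. This set is $\{x^*\}$ if $F'(x_0)$ is injective.*

(iii) *For such a ball and each $x_k\in B$, the number $\eta_k=\|F'(x_k)(x_{k+1}-x_k)\|$ satisfies*

$$\|F(x_k)-F(x^*)\|\le\frac{\eta_k}{1-\kappa},\qquad\|F(x_k)\|^2-\min_B\|F\|^2\le\frac{\eta_k^2}{1-\kappa}.$$

(iv) *If $f_0'(t^*)<0$, and in particular if $\kappa>0$, all sufficiently small balls centered at $x^*$ are admissible, and (3.4) holds. The convergence is then Q-linear with asymptotic factor at most $\kappa$, and it is Q-quadratic if $\kappa=0$ or $F(x^*)=0$.*

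*Proof.* Part (i) is Proposition 3.2. Part (ii) follows from Propositions 3.7 and 3.8. In the injective case $F$ is locally injective on $\Omega$, so a connected fibre is a point. Part (iii) is (1.4) at $x=x_k$. For (iv), use Proposition 3.3, and apply $(c_1)$ with any $t\in(t^*,R)$ such that $f_0'(t)<0$. □

**Remark 3.10.** When $\kappa=0$, minimality is elementary: $(h_1)$ makes $\langle F(x^*),F(\cdot)\rangle$ constant on $U(x_0,R)$. Theorem 4.2 shows that this unrestricted minimality fails for every $\kappa>0$. □

## 4. SPECIAL CASES AND APPLICATIONS

From now on, let

$$f_0(t)=\tfrac12L_0t^2-t,\qquad f(t)=\tfrac12Lt^2-t,\qquad0<L_0\le L,$$

and put $h=L\beta$. Then $a=L_0t$ and $b=Lt$. For $t<R$, the ball $\overline U(x_0,t)$ is admissible if $t<1/(L+L_0)$. It is also admissible if $L_0t<1$ and

$$\beta+\kappa t<\mu(t)=\frac t{L+L_0}\Big(\sqrt{L(L+2L_0)(1-L_0^2t^2)}-\tfrac12L_0(L-L_0)t\Big).$$

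For $L_0=L$ this simplifies to $\mu(t)=\frac{\sqrt3}2\,t\sqrt{1-L^2t^2}$.

**Corollary 4.1.** *Under $(h_1)$–$(h_6)$, the conclusions of Theorem 3.9(ii) and (iii) hold on $B=\overline U(x_0,t^*)$ in each of the following cases:*

$$L_0\le\tfrac23L;\qquad\lambda>\tfrac12;\qquad h<\tfrac38-\tfrac12\lambda.$$

*Proof.* The number $s=Lt^*$ is the smaller root of $h=(1-\lambda)s-s^2/2$, so $s\le1-\lambda$. In the last two cases $s<1/2$, and $(c_1)$ holds.

In the first case we may increase $L_0$ to $2L/3$, which does not change $t^*$. If $s<3/5$, then $(c_1)$ holds. Let $3/5\le s\le1$. The function

$$\frac{\mu(t^*)}{t^*}=\frac35\sqrt{\frac73\Big(1-\frac{4s^2}9\Big)}-\frac s{15}$$

is concave in $s$. It equals $4/5$ at $s=3/5$ and exceeds $3/5$ at $s=1$. So it is at least $11/10-s/2$.

Put $z=\sqrt{2h}$. From $z\le1-\lambda\le1-\kappa(1-h)$ we get

$$\kappa h\le\frac{z^2(1-z)}{2-z^2}<\frac1{10},$$

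because $10z^3-11z^2+2\ge19/675$ for $z\ge0$. Therefore

$$\frac\beta{t^*}+\kappa=1-\frac s2+\kappa-\lambda\le1-\frac s2+\kappa h<\frac{11}{10}-\frac s2,$$

and $(c_2)$ holds. □

We next examine the sharpness of the two tests.

**Theorem 4.2.** *Let $0<L_0\le L$, $\kappa\in(0,1)$ and $t>1/(L+L_0)$.*

(i) *Let $\beta>0$ and $\lambda$ satisfy the scalar conditions in $(h_6)$, with $t^*<t$. Suppose that $L_0t\ge1$, or that $L_0t<1$ and $\beta>\mu(t)$. Then there are $R>t$ and $F:U(0,R)\subset\mathbb R^2\to\mathbb R^2$ satisfying $(h_1)$–$(h_6)$, with these constants and $x_0=0$, whose Gauss-Newton limit does not minimize $\|F\|$ on $U(0,t)$.*

(ii) *If $L_0t<1$, there is a map satisfying $(h_1)$–$(h_5)$ with $L_0,L,\kappa$, $x_0=0$ and some $R>t$, which has a stationary point in $U(0,t)$ that does not minimize $\|F\|$ there.*

*Proof.* (i) Rescaling $x$ and $F$, we take $t=1$, so $a=L_0$ and $b=L$. If $a\ge1$, decrease it to a value just below $1$. This strengthens the center condition and, by (3.5), makes $\mu(1)<\beta$. Thus we may assume

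$$a<1<a+b,\qquad\mu(1)<\beta<1.$$

The minimizer $g_*=\sqrt{b(1-a^2)/(2a+b)}$ of $\Gamma$ lies in $(1-a,1)$, because $a+b>1$.

*Step 1: a scalar function.* For $\eta\ge0$, define $Q$ and $q$ by $Q(0)=0$ and

$$Q'(\xi)=\min\{a\xi,\,-a\eta+b(\eta-\xi)_+\},\qquad q(\xi_1,\xi_2)=\tfrac12a\xi_1^2+Q(\xi_2).$$

The function $Q'$ has slope $a$ up to $\eta(b-a)/(a+b)$, has slope $-b$ from there to $\eta$, and equals $-a\eta$ afterwards. Consequently,

$$\|\nabla q(x)\|\le a\|x\|,\qquad Q(\eta)=\Big(\frac a2-\frac{2a^2}{a+b}\Big)\eta^2.$$

Moreover, $\nabla q$ is $b$-Lipschitz, and $q$ is convex on the half-plane $\xi_2>\eta$.

Take parameters $0\le\theta\le1$ and $0\le\eta\le p\le1$, and put $y=(\sqrt{1-p^2},p)$. Since $\|\theta\nabla q(y)\|<1$, there is a unique $g>0$ for which $u=gy+\theta\nabla q(y)$ is a unit vector. The number

$$\Delta=\langle u,y\rangle-\theta q(y)$$

depends continuously on $(\theta,\eta,p)$, and equals $1$ when $\theta=0$. When $\theta=1$ and $\eta=p$, the equation $\|u\|=1$ reads $4agp^2=(g+a)^2-1$. In that case

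$$\Delta=g+\frac a2-\frac{2abp^2}{a+b}=\Gamma(g).$$

As $p$ runs from $0$ to $1$, this $g$ runs from $1-a$ to $1+a$, so it passes through $g_*$. Thus $\Delta$ takes both values $\mu(1)$ and $1$.

The parameters with $\theta<1$ and $\eta<p$ form a dense convex subset of the parameter set. So we can choose them with $\Delta=\beta$. The function

$$\phi(x)=\beta-\langle u,x\rangle+\theta q(x)$$

then satisfies $\phi(y)=0$ and $\nabla\phi(y)=-gy$.

*Step 2: isolating $y$.* Fix $0<\delta<\min\{p-\eta,1-t^*\}$. Choose $R>1$ with $aR<1$ and $R^2-1\le\delta^2/8$, and let $D=U(0,R)$. For $x\in D$ with $\delta/2\le\|x-y\|\le\delta$, convexity gives

$$\phi(x)\ge-g\langle y,x-y\rangle=\tfrac12g\big(\|x-y\|^2+1-\|x\|^2\big)\ge c:=g\delta^2/16.$$

Let $\chi=(c-\phi)_+$ on $D\cap U(y,\delta)$, and $\chi=0$ elsewhere in $D$. Then $\chi$ is Lipschitz on $D$, and $\chi^2$ is $C^1$ with gradient $-2\chi\nabla\phi$. For $\varepsilon>0$, define

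$$F=\big(\phi,\ 1-\tfrac12\varepsilon\chi^2\big),\qquad\text{so that}\qquad F'=\begin{pmatrix}1\\ \varepsilon\chi\end{pmatrix}\nabla\phi^T.$$

*Step 3: the hypotheses.* Since $\|\nabla\phi\|\ge1-aR>0$, the rank of $F'$ is one on $D$. Also $\|F'(0)^\dagger\|=1$ and $\|F'(0)^\dagger F(0)\|=\beta$. The Lipschitz and center-Lipschitz constants of $F'$ are at most $\theta b+O(\varepsilon)$ and $\theta a+O(\varepsilon)$. The vector $r(x)$ is parallel to $(-\varepsilon\chi(x),1)$, so

$$\|F'(x')^\dagger r(x)\|\le\frac{\varepsilon\,\|F(x)\|\,|\chi(x')-\chi(x)|}{1-aR}\le O(\varepsilon)\|x'-x\|.$$

Since $\theta<1$ and $\kappa>0$, hypotheses $(h_1)$–$(h_6)$ hold for small $\varepsilon$.

The limit $x^*$ lies in $\overline U(0,t^*)$, where $\chi=0$. Hence

$$\|F(x^*)\|\ge1>1-\tfrac12\varepsilon c^2=\|F(y)\|.$$

By continuity, points of $U(0,1)$ near $y$ also have smaller residual than $x^*$.

(ii) Again take $t=1$. Since $g_*\ne1-a$, we have $\mu(1)<\Gamma(1-a)=1-a/2$. Choose $\beta>0$ strictly between these numbers and carry out Step 1. Then $\phi(u)\le\beta-1+a/2<0<\phi(0)$, so $\phi$ has a zero $\bar x$ with $\|\bar x\|<1$. Carry out Steps 2 and 3 with $\|\bar x\|$ in place of $t^*$, omitting $(h_6)$. The point $\bar x$ is stationary, and $\|F(\bar x)\|=1>\|F(y)\|$. □

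**Remark 4.3.** By part (ii), for every $\kappa\in(0,1)$ the radius $1/(L+L_0)$ in Proposition 3.7 cannot be increased without further information, such as the size of $\beta$.

For $\max\{t^*,1/(L+L_0)\}<t<\min\{R,1/L_0\}$, minimality of the limit on $\overline U(x_0,t)$ is guaranteed when $\beta<\mu(t)-\kappa t$. By part (i), it can fail when $\beta>\mu(t)$. We do not settle the strip between these bounds, whose width tends to zero with $\kappa$. In the counterexamples $R$ is close to $t$, so hypotheses on a much larger ball might give more.

For example, let $L_0=L=R=1$, $\beta=0.2$, $\kappa=0.1$ and $\lambda=0.08$. Then $t^*\approx0.252$, and $(c_2)$ shows that the limit minimizes the residual over $\overline U(x_0,0.92)$.

On the other hand, let $L_0=L$ and $3/8<h<1/2$, and let $\lambda=\kappa>0$ be small. Since $s-s^2/2>\frac{\sqrt3}2s\sqrt{1-s^2}$ for $1/2<s<1$, part (i) applies to all $t$ slightly above $t^*$. Increasing $\lambda$ slightly makes such a $t$ the smallest zero of $h_{\beta,\lambda}$. So Corollary 4.1 cannot hold for all data satisfying $(h_1)$–$(h_6)$. □

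**Example 4.4.** *For every $\kappa\in(0,1)$, both constants in (1.4) and the factor $\kappa$ in (3.4) are optimal.*

Take $\gamma\in(1-\kappa,1)$ and $F(x)=(\cos x-\gamma,\sin x)$. Then

$$|F'(y)^\dagger r(x)|=(1-\gamma\cos x)\,|\sin(x-y)|.$$

So $(h_1)$ holds on a small interval about $0$. For $x_0\ne0$ close to $0$, the other hypotheses hold with $L_0=L=1$ and $\lambda=\kappa$. Here $x_{k+1}=x_k-\gamma\sin x_k$ and $x^*=0$. We have

$$\frac{x_{k+1}}{x_k}\to1-\gamma,\qquad\|F(x)\|^2-\|F(0)\|^2=\gamma\|F(x)-F(0)\|^2,$$

$$\lim_{x\to0}\frac{\|F(x)\|^2-\|F(0)\|^2}{\|P(x)F(x)\|^2}=\frac1\gamma.$$

Letting $\gamma\downarrow1-\kappa$ proves the three claims.

The example also explains the linear term in (3.3). The purely quadratic step estimate stated in [3, 11] is $\ell_{k+1}/(s_{k+2}-s_{k+1})\le\big(\ell_k/(s_{k+1}-s_k)\big)^2$, where here $s_k=t_k$. For small $x_0$ we have $\ell_1<\kappa\beta\le s_2-s_1$. That estimate would then force $\ell_k$ to decay doubly exponentially, whereas $\ell_{k+1}/\ell_k\to1-\gamma>0$. So it does not follow from $(h_1)$–$(h_6)$ when $\kappa>0$. □
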